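\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\bp}{\boldsymbol{\phi}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Short Proof of the Distortion Bound for Structured Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, by examining only the tap exchange that the algorithm rejects when it stops, we give a short proof of the distortion bound of Zhu \emph{et al.} for structured matching pursuit (SMP).
The rejection forces every residue correlation to be at most every fitted gain in magnitude.
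Counting taps then leaves two linear inequalities, which bound the distortion by $2/(1-3\delta+\delta^2)$ times the noise norm whenever the restricted isometry constant $\delta=\delta_{2K+1}$ is below $(3-\sqrt5)/2$.
This bound is independent of the sparsity level $K$, and it implies the original one wherever the original derivation applies.
Separately, we show that a restriction on $\delta$, left unstated in the original work, is necessary, and that the exact threshold for a linear bound at all sparsity levels is $(\sqrt5-1)/2$.
\end{abstract}

\section{Introduction}
A broadband wireless channel typically has few significant taps, so compressive sensing can estimate it from a short training sequence.
Greedy methods such as subspace pursuit (SP) \cite{SP} and compressive sampling matching pursuit \cite{CoSaMP} do this with guarantees based on the restricted isometry property (RIP).

For channels whose path delays vary slowly, Zhu \emph{et al.} \cite{SMP} introduced structured matching pursuit (SMP), which detects taps jointly over several time slots and then corrects them slot by slot.
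Their main result, \cite[eq.~(22)]{SMP}, bounds the distortion of a $K$-sparse channel $\bh$ under noise $\bn$ by
\begin{equation}\label{orig}
\|\hat\bh-\bh\|\le\frac{2+\sqrt K+\delta+\delta^2}{\delta(1-\delta)}\|\bn\|,
\end{equation}
where $\delta=\delta_{2K+1}$.
The derivation chains five estimates: an upper and a lower bound on residues, two bounds on the missed channel energy, and a conversion of missed energy into distortion.
For the two energy bounds, the reader is referred to similar proofs in two appendices of \cite{SP}.
No condition beyond $0<\delta<1$ is stated, but the chain gives information only if $\delta<1/(2\sqrt K+2)$.

Exchanging one index at a time has also been studied outside channel estimation.
Shalev-Shwartz, Srebro and Zhang \cite{SSZ} analyzed such exchanges by weighing the gain of an insertion against the cost of a deletion, with a working support several times larger than the true one.
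The closest result is that of Jain, Tewari and Dhillon \cite[Thm.~8]{JTD}, which covers the exchange used in SMP under $\delta_{2K+1}\le0.35$ and is stated for noiseless signals with nonzero entries $\pm1$.
Other exchange rules have guarantees under noise \cite{JTD,AS,LG}.
Arguing from the final state alone is known from forward-backward selection \cite{Zhang,JJR} and from the stable point analysis of hard thresholding \cite{CT}, which also compares correlations on missed indices with coefficients on false ones.

In this paper, we combine the gain and cost comparison with the stable point viewpoint to prove (\ref{orig}) directly from the definition of the RIP.
The simplification comes from making the comparison at the intermediate fit on $K+1$ taps.
A single elementary inequality, used twice, then replaces the five estimates, and no progress per iteration has to be established.
We obtain (\ref{orig}) with a smaller constant for all $K$ and all $\delta\le0.3$.
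We also show that (\ref{orig}) is false if $\delta$ is unrestricted.

Sections II and III recall the model and the algorithm.
Section IV contains the whole proof of (\ref{orig}).
Section V, which that proof does not use, determines how large $\delta$ may be, and Section VI concludes.

\emph{Notation}:
$\|\cdot\|$ is the $l_2$ norm and $(\cdot)^H$ is the conjugate transpose.
For an index set $I$, $\bv_I$ and $\bP_I$ consist of the entries of $\bv$ and the columns of $\bP$ indexed by $I$, and $\mathbf 1_I$ is the indicator vector of $I$.

\section{System Model}
As in \cite{SMP}, the receiver observes
\begin{equation}
\by^{(t)}=\bP\bh^{(t)}+\bn^{(t)},\qquad t=1,\dots,\tau,
\end{equation}
where $\bP=[\bp_1,\dots,\bp_N]\in\mathbb C^{M\times N}$ has unit-norm columns and $M<N$.
The path delay set $\Gamma^{(t)}$ is the support of $\bh^{(t)}$ and has at most $K$ elements, where $K\ge1$.
Taps belonging to every $\Gamma^{(t)}$ are called common, and the others dynamic.
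Our bounds hold for every noise realization and any number of common taps.

\section{The SMP Algorithm}
The \emph{fit} of $\by$ on a set $I$ is the vector $\bv\in\mathbb C^N$ supported in $I$ that minimizes $\|\by-\bP\bv\|$.
Its \emph{residue} $\by-\bP\bv$ is orthogonal to the columns of $\bP_I$.
In these terms, the two parts of \cite[Algorithm~1]{SMP} are as follows.

\subsubsection{Common Channel Taps Detection}
A set $\hat\Gamma_0$ is grown from the empty set in $K$ steps.
Each step adds a new index $k$ maximizing $\lambda_k=\sum_t|\bp_k^H\br^{(t)}|$, where $\br^{(t)}$ is the residue of the fit of $\by^{(t)}$ on the current set.

\subsubsection{Dynamic Channel Taps Tracking}
\textbf{Algorithm~\ref{alg}} is run in each time slot, with the superscript $t$ suppressed.
It stops because the residue norm strictly decreases and there are finitely many sets $S$.

\begin{algorithm}[htb]
\caption{Tracking part of SMP in one time slot}\label{alg}
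\begin{algorithmic}[1]
\STATE $S=\hat\Gamma_0$.
\LOOP
\STATE $\hat\bh=$ fit of $\by$ on $S$, and $\br=\by-\bP\hat\bh$.
\STATE Choose $i\notin S$ maximizing $|\bp_i^H\br|$; set $T=S\cup\{i\}$.
\STATE $\bz=$ fit of $\by$ on $T$, and $\bs=\by-\bP\bz$.
\STATE Choose $j\in T$ minimizing $|z_j|$.
\STATE $\br'=$ residue of the fit of $\by$ on $T\setminus\{j\}$.
\STATE If $\|\br'\|\ge\|\br\|$, return $\hat\bh$; otherwise set $S=T\setminus\{j\}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

In both parts, indices already selected have zero correlation, so requiring a new index only settles a tie.

\section{Performance Analysis}
We treat the two parts of SMP in turn.
The distortion bound concerns the second part and does not depend on the first.

The restricted isometry constant $\delta_k$ is the least number such that
\begin{equation}
(1-\delta_k)\|\bv\|^2\le\|\bP\bv\|^2\le(1+\delta_k)\|\bv\|^2
\end{equation}
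for all $\bv$ with at most $k$ nonzero entries.
Thus the eigenvalues of $\bP_U^H\bP_U$ lie in $[1-\delta_k,1+\delta_k]$ whenever $|U|\le k$.
We write $\delta=\delta_{2K+1}$ and assume $\delta<1$, so all fits above are unique.

\subsection{Common Channel Taps Detection}
The Gram matrix of two distinct columns has eigenvalues $1\pm|\bp_k^H\bp_m|$, so $|\bp_k^H\bp_m|\le\delta_2$.
In the first detection step, the triangle inequality therefore puts $\lambda_k$ within
\[
\epsilon_k=\sum_t\Big(\delta_2\sum_{m\ne k}|h_m^{(t)}|+|\bp_k^H\bn^{(t)}|\Big)
\]
of $\sum_t|h_k^{(t)}|$.
Hence an index $i$ has the largest score if
\begin{equation}
\sum_t|h_i^{(t)}|\ge\sum_t|h_k^{(t)}|+\epsilon_i+\epsilon_k\quad\text{for all }k\ne i,
\end{equation}
and uniquely so if the inequalities are strict.
This is the detection condition \cite[eq.~(13)]{SMP}.
The accompanying remark there about high probability is not quantified, and we make no such claim.

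\subsection{Dynamic Channel Taps Tracking}
All symbols of Algorithm~\ref{alg} now refer to its last pass, so $\hat\bh$ is the output and $\|\br'\|\ge\|\br\|$.
Put $U=T\cup\Gamma$, which has at most $2K+1$ elements, and
\[
E=\|\bh-\hat\bh\|,\quad b=\|(\bh-\bz)_T\|,\quad \nu=\sqrt{1+\delta}\,\|\bn\|.
\]

The RIP enters only through the standard \emph{proxy inequality} (cf.\ \cite{CoSaMP}): every $\bv$ supported in $U$ satisfies
\begin{equation}\label{proxy}
\|(\bh-\bv)_U-\bP_U^H(\by-\bP\bv)\|\le\delta\|\bh-\bv\|+\nu.
\end{equation}
Indeed, the vector on the left is $(\mathbf I-\bP_U^H\bP_U)(\bh-\bv)_U-\bP_U^H\bn$, and these two matrices have norms at most $\delta$ and $\sqrt{1+\delta}$.

First, we use the stopping rule.
The fit on $T$ is at least as good as giving $\hat\bh$ the gain $\bp_i^H\br$ at tap $i$.
The fit on $T\setminus\{j\}$ is at least as good as erasing $z_j$ from $\bz$.
Since $\bp_j^H\bs=0$, this gives
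\begin{align*}
\|\bs\|^2&\le\|\br-(\bp_i^H\br)\bp_i\|^2=\|\br\|^2-|\bp_i^H\br|^2,\\
\|\br\|^2&\le\|\br'\|^2\le\|\bs+z_j\bp_j\|^2=\|\bs\|^2+|z_j|^2.
\end{align*}
By the choice of $i$ and $j$,
\begin{equation}\label{stop}
\max_k|\bp_k^H\br|^2\le\|\br\|^2-\|\bs\|^2\le\min_{k\in T}|z_k|^2.
\end{equation}

Next, we count taps.
The vector $\bP_U^H\br$ vanishes on $S$, so it has at most $|U|-K$ nonzero entries.
The set $U\setminus\Gamma$ lies in $T$ and has at least $|U|-K$ elements, and $\bh$ vanishes on it.
Hence (\ref{stop}) yields
\begin{equation}\label{count}
\|\bP_U^H\br\|\le\|\bz_{U\setminus\Gamma}\|\le b.
\end{equation}

Finally, we apply (\ref{proxy}) twice.
Taking $\bv=\hat\bh$ and using (\ref{count}), we get
\begin{equation}\label{one}
E\le b+\delta E+\nu.
\end{equation}
Taking $\bv=\bz$ and keeping only the entries in $T$, where $\bP_U^H\bs$ vanishes, we get
\begin{equation}\label{two}
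b\le\delta\|\bh-\bz\|+\nu\le\delta(b+E)+\nu,
\end{equation}
because $\bz$ and $\hat\bh$ are both zero outside $T$.
Eliminating $b$ gives $(1-\delta)^2E\le\delta E+(2-\delta)\nu$.
Since $(2-\delta)^2(1+\delta)=4-3\delta^2+\delta^3\le4$, we conclude that, \emph{for $\delta<(3-\sqrt5)/2\approx0.382$, the output of SMP in every time slot satisfies}
\begin{equation}\label{main}
\boxed{\ \|\hat\bh-\bh\|\le\frac{2}{1-3\delta+\delta^2}\,\|\bn\|.\ }
\end{equation}
For $\delta\le0.3$ this constant is at most $2/0.19<11$, whereas the constant in (\ref{orig}) is at least $3/(\delta(1-\delta))\ge12$.
This proves (\ref{orig}) for all $K$ and all $0<\delta\le0.3$.

That range contains every case reached by the derivation in \cite{SMP}.
With the stopping rule, \cite[eqs.~(16)--(19)]{SMP} bound
\[
\left(\frac{1-2\delta}{\sqrt{1-\delta}}-\frac{2\sqrt K\,\delta(1+\delta)^{3/2}}{(1-\delta)^3}\right)\|\bh_{\Gamma\setminus S}\|
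\]
from above by a positive multiple of $\|\bn\|$.
This is vacuous unless the bracket is positive, which requires $2\sqrt K\delta<1-2\delta$, that is, $\delta<1/(2\sqrt K+2)\le1/4$.

In addition, the argument covers columns that are not normalized, such as those simulated in \cite{SMP}.
Using the gain $\bp_i^H\br/\|\bp_i\|^2$ in the first step gives $|\bp_i^H\br|\le\|\bp_i\|\|\bp_j\||z_j|\le(1+\delta)|z_j|$.
Then $b$ becomes $(1+\delta)b$ in (\ref{one}), and elimination gives $(1-3\delta)E\le2\nu$.
For $\delta\le1/4$ we obtain $E\le9\|\bn\|$, which again implies (\ref{orig}).

\section{Sharpness Results}
This section shows that the restriction on $\delta$ cannot be removed, and locates the threshold at $\rho=(\sqrt5-1)/2\approx0.618$, the positive root of $\rho^2+\rho=1$.
The same number appears in \cite{ZL} as a sufficient bound on $\delta_{3K}$ for iterative hard thresholding.
Columns again have unit norm.

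\subsection{Failure Above the Threshold}
Fix $\delta\in(\rho,1)$ and $K$ with $K(\delta^2+\delta-1)>\delta$, for example $\delta=0.8$ and $K=2$.
Take disjoint index sets $A,B$ of size $K$, and columns in $\mathbb R^{2K}$ that are orthonormal within each set and have inner product $\delta/K$ across the sets.
They exist because this Gram matrix has all eigenvalues in $\{1-\delta,1,1+\delta\}$.

To have $M<N$, append the $m+1$ unit vertices of a regular simplex in an orthogonal copy of $\mathbb R^m$, where $m\ge2K/\delta$.
The Gram matrix of any $k\le2K+1$ of them has eigenvalues among $1+1/m$ and $1-(k-1)/m$.
The resulting $\bP$ therefore has $\delta_{2K+1}=\delta$.

Use two noiseless slots with $\bh^{(1)}=c\mathbf 1_A$ and $\bh^{(2)}=\mathbf 1_B$, where $c(1-\delta)>\sqrt K$.
While the detected set is a proper subset of $A$, each remaining index of $A$ scores at least $c$.
Each index outside $A$ scores at most $c\delta+\|\by^{(2)}\|=c\delta+\sqrt K<c$.
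Thus $\hat\Gamma_0=A$.

In the second slot, the fit on $A$ is $\delta\mathbf 1_A$.
Its residue has correlation $1-\delta^2$ on $B$ and zero elsewhere, so some $i\in B$ is added.
The normal equations are $z_k+(\delta/K)z_i=\delta$ for $k\in A$ and $z_i+(\delta/K)\sum_{k\in A}z_k=1$, with solution
\[
z_i=\frac{K(1-\delta^2)}{K-\delta^2},\qquad z_k=\frac{\delta(K-1)}{K-\delta^2}\quad(k\in A).
\]
By the choice of $K$, we have $0<z_i<z_k$.
So $i$ is removed again, and SMP returns $\delta\mathbf 1_A\ne\bh^{(2)}$ although the noise is zero.
No bound proportional to $\|\bn\|$ can hold.

\subsection{Stability Below the Threshold}
Let $\delta<\rho$ and keep the notation of Section IV-B. Put
\[
\bd=\bh-\bz,\quad a=\|\bd_{U\setminus T}\|,\quad \bw=\bd_U-\bP_U^H\bs,
\]
so that $\|\bd\|^2=a^2+b^2$ and $\|\bw_T\|=b$.
The vector $\bu=\br-\bs=\bP(\bz-\hat\bh)$ is orthogonal to $\bs$.
Since $T\setminus\Gamma$ is nonempty, (\ref{stop}) gives
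\begin{equation}\label{u}
z_i\br^H\bp_i=\br^H\bu=\|\bu\|^2=\|\br\|^2-\|\bs\|^2\le b^2.
\end{equation}
We claim that
\begin{equation}\label{claim}
\rho\|\bd\|\le\|\bw\|+\|\bn\|.
\end{equation}
If $a\le b$, this follows from $\|\bw\|\ge b\ge\|\bd\|/\sqrt2$.

Suppose that $a>b$.
Only the taps in $(\Gamma\setminus S)\cup\{i\}$ contribute to $\br^H\bP\bd$.
If $i\notin\Gamma$, its contribution is $-z_i\br^H\bp_i\le0$ by (\ref{u}).
Moreover, (\ref{stop}) and $|\Gamma\setminus S|\le|S\setminus\Gamma|$ give $\|\bP_{\Gamma\setminus S}^H\br\|\le\|\bz_{S\setminus\Gamma}\|\le\|\bd_S\|$.
By the Cauchy--Schwarz inequality and $a>b$,
\begin{align*}
\re(\br^H\bP\bd)&\le\|\bd_S\|\,\|\bd_{U\setminus S}\|\\
&=\sqrt{(b^2-|d_i|^2)(a^2+|d_i|^2)}\le ab.
\end{align*}
Since $\bP\bd=\bs-\bn$, we have $\bs^H\bP\bd=\br^H\bP\bd+\bu^H\bn$.
Using $\|\bu\|\le b<a$, we obtain
\begin{align*}
a\|\bw_{U\setminus T}\|&\ge\re(\bw_{U\setminus T}^H\bd_{U\setminus T})=a^2-\re(\bs^H\bP\bd)\\
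&\ge a(a-b-\|\bn\|).
\end{align*}
Hence $\sqrt{b^2+(a-b)^2}\le\|\bw\|+\|\bn\|$, and (\ref{claim}) follows from the identity
\[
b^2+(a-b)^2=\rho^2(a^2+b^2)+\rho(a-b/\rho)^2.
\]

Combining (\ref{claim}) with (\ref{proxy}) at $\bv=\bz$ gives $(\rho-\delta)\|\bd\|\le\nu+\|\bn\|$.
Also $\|\bz-\hat\bh\|\le\|\bu\|/\sqrt{1-\delta}\le\|\bd\|/\rho$, by the RIP, (\ref{u}) and $1-\delta>\rho^2$.
As $(1+1/\rho)(1+\sqrt{1+\rho})<6$, we conclude that
\begin{equation}\label{sharp}
\|\hat\bh-\bh\|\le\frac{6}{\rho-\delta}\|\bn\|.
\end{equation}
Thus the distortion is at most linear in the noise for every $K$ and every $\delta<\rho$.
For fixed $\delta\in(0.3,\rho)$, (\ref{sharp}) also gives the particular constant in (\ref{orig}) once $K$ is large enough.

\section{Conclusions}
We derived the distortion bound of SMP from its stopping rule, a count of taps, and two uses of the proxy inequality.
The proof covers the whole range of the original derivation, works for any initial set of $K$ taps, and removes the dependence on $K$ from both the constant and the required bound on $\delta_{2K+1}$.
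A separate argument showed that a linear bound persists for $\delta_{2K+1}<(\sqrt5-1)/2$ and can fail at every larger value below one.

\end{document}
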